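# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE ACCELERATED PARALLEL GAUSS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the error reduction bounds of Heller, Stevenson and Traub for the Accelerated Parallel Gauss algorithm. The bounds concern tridiagonal systems of even order with unit diagonal and $0<\max|4a_jb_{j-1}|\le 1$, when the starting pivots are not too small. The errors of all three iterations of the algorithm obey one first-order inequality, and the theorem follows by using that inequality twice. The argument also covers block systems. For the first sweep of the two bidiagonal iterations, an example shows that the constants cannot be simply the square roots of the later ones; we prove the corrected bounds.

## TABLE OF CONTENTS

## 1. Introduction.

This paper concerns the convergence of an iterative method for the system

$$A\underline x=\underline c, \tag{1.1}$$

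in which the order $n$ is even, the entries are real or complex, and

$$A=\begin{pmatrix}1&b_1&&\\ a_2&1&\ddots&\\ &\ddots&\ddots&b_{n-1}\\ &&a_n&1\end{pmatrix}. \tag{1.2}$$

The method is the Accelerated Parallel Gauss algorithm (APG) of Heller, Stevenson and Traub [1974], whose report we cite as HST. Their main results, Theorems 3.2 and 3.3, bound the error reduction per sweep in each of its three iterations. The first bound is in terms of the computed factors. The second is a priori, and requires $0<\max|4a_jb_{j-1}|\le1$ and suitable starting pivots. We prove both from the definition of the algorithm, with one correction to the first-sweep clause of the second.

The idea is to subtract the exact solution from a single assignment before composing any assignments. In all three iterations, including the nonlinear one, the error in a component is then a multiple of the error in its neighbor plus a fixed residual. Of two consecutive components, exactly one reads its neighbor from the preceding sweep. One sweep therefore contributes two multipliers, and this accounts for all three squared rates.

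Traub [1973] turned the recurrences of Gaussian elimination into vector iterations. HST added the odd-even ordering and proved the bounds considered here. Iterative factorizations and triangular solves have since been studied for general sparse matrices by Chow and Patel [2015] and by Anzt, Chow and Dongarra [2015]. Our lower bound on the pivots is one half of a bound in HST. It is also the classical invariant region argument associated with Worpitzky's theorem on continued fractions (for that theorem see Beardon [2001]). No result of these papers is assumed.

Section Two states the algorithm and Section Three contains the proof. Block systems are treated in Section Four. Section Five compares the argument with the original one.

## 2. The Algorithm.

Gaussian elimination computes the pivots

$$d_1=1,\qquad d_j=1-\frac{a_jb_{j-1}}{d_{j-1}}\quad(j\ge2).$$

Write $A=A_L+I+A_R$, with $A_L$ strictly lower and $A_R$ strictly upper triangular, and let $D=\mathrm{Diag}(d_1,\dots,d_n)$. If no pivot vanishes, then $A=(I+L)D(I+R)$ with $L=A_LD^{-1}$ and $R=D^{-1}A_R$. Thus $A$ is non-singular, and (1.1) is solved by

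$$(I+L)\underline f=\underline c,\qquad (D+A_R)\underline x=\underline f. \tag{2.1}$$

APG replaces each of the three recurrences by a number of sweeps, $ID$, $IF$ and $IX$ respectively, each at least one. For component $j$ in sweep $i\ge1$, put

$$(i',i'')=\begin{cases}(i-1,\ i),& j\text{ even},\\ (i,\ i-1),& j\text{ odd}.\end{cases}$$

Starting values $D^{(0)},\underline f^{(0)},\underline x^{(0)}$ are given, subject to the boundary values prescribed below for all $i\ge0$.

1. Keep $d_1^{(i)}=1$. For $1\le i\le ID$ and $j\ge2$ compute
$$d_j^{(i)}=1-a_jb_{j-1}/d_{j-1}^{(i')}.$$
Put $\hat D=D^{(ID)}$, $\hat L=A_L\hat D^{-1}$ and $\hat R=\hat D^{-1}A_R$. The entries of $\hat L$ and $\hat R$ are $\hat\ell_j=a_j/\hat d_{j-1}$ and $\hat r_j=b_j/\hat d_j$.

2. Keep $f_1^{(i)}=c_1$. For $1\le i\le IF$ and $j\ge 2$ compute
$$f_j^{(i)}=c_j-\hat\ell_jf_{j-1}^{(i')}.$$
Put $\hat{\underline g}=\hat D^{-1}\underline f^{(IF)}$.

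3. Keep $x_n^{(i)}=\hat g_n$. For $1\le i\le IX$ and $j<n$ compute
$$x_j^{(i)}=\hat g_j-\hat r_jx_{j+1}^{(i'')}.$$

Since $n$ is even, the renumbering $j\mapsto n+1-j$ gives Step 3 the same pattern as Steps 1 and 2.

## 3. Analysis of the Algorithm.

We first bound the pivots, then prove a lemma on the propagation of errors, and finally apply that lemma to the three steps. All norms are infinity norms, and an empty maximum is zero.

### 3.1 A Lower Bound on the Pivots.

Let $\lambda=\max_j|4a_jb_{j-1}|$. When $0<\lambda\le1$, put

$$p=\frac{1+\sqrt{1-\lambda}}2,\qquad q=\frac{1-\sqrt{1-\lambda}}2 .$$

Then $p+q=1$, $\ 0<q\le p<1$, and $|a_jb_{j-1}|\le pq$.

**Lemma 3.1.** Suppose $0<\lambda\le1$ and $|d_j^{(0)}|>p$ for odd $j$. Then every exact pivot, and every pivot read or computed by APG, has modulus greater than $p$.

**Proof.** This is true of $1$ and of the starting values that are read. Every other pivot has the form $1-a_jb_{j-1}/t$ for an earlier pivot $t$, and $|t|>p$ implies $|1-a_jb_{j-1}/t|>1-q=p$. ∎

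The analysis in HST assumes $\lambda>0$ throughout and takes $p<d_j^{(0)}<1+q$ for $j>2$. Our hypothesis includes this case, and in particular $D^{(0)}=I$.

### 3.2 The Propagation of Errors.

Suppose that non-negative numbers $e_j^{(i)}$, $\mu_j$ and $\varepsilon$ satisfy

$$e_1^{(i)}\le\varepsilon\quad(i\ge0),\qquad e_j^{(i)}\le\mu_j\,e_{j-1}^{(i')}+\varepsilon\quad(i\ge1,\ 2\le j\le n), \tag{3.1}$$

for all $i$ up to some last sweep. Let

$$E_i=\max_je_j^{(i)},\qquad \mu=\max_{j\ge2}\mu_j,\qquad \eta=\max_{j\ge3}\mu_j\mu_{j-1}.$$

**Lemma 3.2.** For $i\ge2$,

$$E_i\le\eta E_{i-1}+(1+\mu)\varepsilon .$$

If $\eta\le1$, the same holds for $i=1$ with $\mu$ in place of $\eta$. If $\varepsilon=0$, then $E_i=0$ for $i\ge n/2$.

**Proof.** For $i\ge1$ the first two components are at most $(1+\mu)\varepsilon$. For $j\ge3$, use (3.1) at $j$ and again at $j-1$. Exactly one of these indices is even, so the superscript drops exactly once:

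$$e_j^{(i)}\le\eta\,e_{j-2}^{(i-1)}+(1+\mu)\varepsilon. \tag{3.2}$$

The second use is unavailable only when $i=1$ and $j$ is even, and there the first use gives $e_j^{(1)}\le\mu E_0+\varepsilon$. Since $\eta\le1$ implies $\eta\le\sqrt\eta\le\mu$, both estimates follow. If $\varepsilon=0$, induction on (3.2) gives $e_j^{(i)}=0$ for $j\le2i$. ∎

### 3.3 The Three Iterations.

Assume that no exact pivot, and no pivot read or computed by APG, is zero. Let $\underline u$ and $\underline v$ be the residuals of the exact vectors in the systems that Steps 2 and 3 iterate on. By (2.1),

$$\begin{aligned}\underline u&=\underline c-(I+\hat L)\underline f=\hat L(\hat D-D)D^{-1}\underline f,\\ \underline v&=\hat{\underline g}-(I+\hat R)\underline x=\hat D^{-1}\big[(\underline f^{(IF)}-\underline f)-(\hat D-D)\underline x\big].\end{aligned} \tag{3.3}$$

Subtracting the exact value from each assignment of APG gives

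$$d_j^{(i)}-d_j=\frac{a_jb_{j-1}}{d_{j-1}\,d_{j-1}^{(i')}}\,\big(d_{j-1}^{(i')}-d_{j-1}\big), \tag{3.4}$$

$$f_j^{(i)}-f_j=-\hat\ell_j\big(f_{j-1}^{(i')}-f_{j-1}\big)+u_j, \tag{3.5}$$

$$x_j^{(i)}-x_j=-\hat r_j\big(x_{j+1}^{(i'')}-x_{j+1}\big)+v_j. \tag{3.6}$$

The errors in the three boundary components are $0$, $0$ and $v_n$. Let $\kappa$ be the largest modulus of the fraction in (3.4) over $2\le j\le n$ and $1\le i\le ID$, and put

$$\delta_f=(1+\|\hat L\|)\|\underline u\|,\qquad \delta_x=(1+\|\hat R\|)\|\underline v\|.$$

The following contains Theorem 3.2 of HST.

**Theorem 3.1.** Suppose that none of these pivots is zero. Then in every sweep with $i\ge2$,

$$\begin{aligned}\|D^{(i)}-D\|&\le\kappa^2\,\|D^{(i-1)}-D\|,\\ \|\underline f^{(i)}-\underline f\|&\le\|\hat L^2\|\,\|\underline f^{(i-1)}-\underline f\|+\delta_f,\\ \|\underline x^{(i)}-\underline x\|&\le\|\hat R^2\|\,\|\underline x^{(i-1)}-\underline x\|+\delta_x.\end{aligned}$$

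Each inequality whose factor is at most one also holds for $i=1$, with that factor replaced by $\kappa$, $\|\hat L\|$ or $\|\hat R\|$ respectively. The terms $\delta_f$ and $\delta_x$ can be made arbitrarily small: indeed $\delta_f=0$ if $ID\ge n/2$, and $\delta_x=0$ if also $IF\ge n/2$.

**Proof.** On taking moduli, and reversing the numbering in (3.6), each of (3.4)–(3.6) becomes (3.1). The multipliers are $\kappa$, $|\hat\ell_j|$ and $|\hat r_j|$, and $\varepsilon$ is $0$, $\|\underline u\|$ and $\|\underline v\|$ respectively. Since $\|\hat L^2\|=\max|\hat\ell_j\hat\ell_{j-1}|$ and $\|\hat R^2\|=\max|\hat r_j\hat r_{j-1}|$, the inequalities are those of Lemma 3.2.

If $ID\ge n/2$, the last assertion of the lemma gives $\hat D=D$, so $\underline u=0$. If also $IF\ge n/2$, it then gives $\underline f^{(IF)}=\underline f$, so $\underline v=0$. ∎

### 3.4 Bounds in Terms of the Matrix.

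Define

$$\alpha=\max_j|a_ja_{j-1}|^{1/2},\quad \beta=\max_j|b_jb_{j-1}|^{1/2},\quad \alpha^*=\max_j|a_j|,\quad \beta^*=\max_j|b_j|.$$

We can now prove Theorem 3.3 of HST.

**Theorem 3.2.** Suppose $0<\lambda\le1$ and $|d_j^{(0)}|>p$ for odd $j$. Then $A$ is non-singular, APG is well defined, and

$$\|D^{(i)}-D\|\le\left(\frac{1-\sqrt{1-\lambda}}{1+\sqrt{1-\lambda}}\right)^2\|D^{(i-1)}-D\|,\qquad 2\le i\le ID,$$

$$\|\underline f^{(i)}-\underline f\|\le\left(\frac{2\alpha}{1+\sqrt{1-\lambda}}\right)^2\|\underline f^{(i-1)}-\underline f\|+\delta_f,\qquad 2\le i\le IF,$$

$$\|\underline x^{(i)}-\underline x\|\le\left(\frac{2\beta}{1+\sqrt{1-\lambda}}\right)^2\|\underline x^{(i-1)}-\underline x\|+\delta_x,\qquad 2\le i\le IX,$$

with $\delta_f,\delta_x$ as in Theorem 3.1. If $\alpha\le p$ and $\beta\le p$, the three factors are at most one, and the inequalities hold for $i=1$ with the factors $q/p$, $\alpha^*/p$ and $\beta^*/p$. Each inequality is strict unless the product on its right side is zero.

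**Proof.** By Lemma 3.1, all pivots involved exceed $p$ in modulus. Hence Theorem 3.1 applies, with

$$\kappa<\frac{pq}{p^2}=\frac qp\le1,\qquad \|\hat L^2\|\le\frac{\alpha^2}{p^2},\qquad \|\hat R^2\|\le\frac{\beta^2}{p^2},\qquad \|\hat L\|<\frac{\alpha^*}p,\qquad\|\hat R\|<\frac{\beta^*}p .$$

The bounds on $\|\hat L^2\|$ and $\|\hat R^2\|$ are strict when their right sides are non-zero. ∎

This completes the proof. The exception to strictness corresponds to the convention for degenerate cases in HST. Two remarks relate the remaining details of our statement to theirs.

**The remainders.** It is not necessary to take $n/2$ sweeps in order to make $\delta_f$ and $\delta_x$ small. Under the hypotheses of Lemma 3.1, (3.3) gives

$$\delta_f\le\Big(1+\frac{\alpha^*}p\Big)\frac{\alpha^*}{p^2}\,\|\underline f\|\,\|\hat D-D\|,\qquad \delta_x\le\Big(1+\frac{\beta^*}p\Big)\frac{\|\underline f^{(IF)}-\underline f\|+\|\underline x\|\,\|\hat D-D\|}{p}.$$

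Also, if signs are kept in the substitution that gave (3.2), the remainders for $i\ge2$ are exactly $(I-\hat L)\underline u$ and $(I-\hat R)\underline v$. Their norms may therefore replace $\delta_f$ and $\delta_x$. These are the same vectors that HST estimate in proving their Theorem 3.2, so their explicit estimates apply here too.

**The first sweep.** HST state that the factors are unsquared when $i=1$. For the pivots, and for their Theorem 3.2, this is what we have proved. Read literally in their Theorem 3.3, it would give the factors $\alpha/p$ and $\beta/p$, and that is false in general.

To see this, take

$$n=4,\qquad a_2=a_4=b_1=b_3=\tfrac12,\qquad a_3=b_2=\tfrac1{32},\qquad \underline c=0,$$

with $D^{(0)}=I$ and $ID=IF=2$. Then $\lambda=1$, $\ \alpha/p=\beta/p=\frac14$, $\ \underline f=\underline x=0$, and both remainders vanish. The starting vectors $\underline f^{(0)}=(0,0,1,0)^T$ and $\underline x^{(0)}=(0,1,0,0)^T$ have error one. Yet $|f_4^{(1)}|=1/(2d_3)>\frac12$ and $|x_1^{(1)}|=\frac12$. This is why $\alpha^*$ and $\beta^*$ appear in Theorem 3.2.

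## 4. Block Tridiagonal Systems.

The same proof gives Theorem 6.1 of HST. Let the diagonal blocks of $A$ be identities and the off-diagonal blocks be $A_j$ and $B_j$, with $n$ still even. Step 1 becomes

$$D_j^{(i)}=I-A_j\big(D_{j-1}^{(i')}\big)^{-1}B_{j-1},$$

and Steps 2 and 3 use $\hat L_j=A_j\hat D_{j-1}^{-1}$ and $\hat R_j=\hat D_j^{-1}B_j$. Define $\lambda,\alpha,\beta,\alpha^*,\beta^*$ with $\|A_j\|$ and $\|B_j\|$ in place of $|a_j|$ and $|b_j|$.

**Theorem 4.1.** Suppose $0<\lambda\le1$, and that for odd $j$ the block $D_j^{(0)}$ is invertible with $\|(D_j^{(0)})^{-1}\|<1/p$. Then the conclusions of Theorem 3.2 hold for block APG.

**Proof.** If $\|T^{-1}\|<1/p$, then $\|A_jT^{-1}B_{j-1}\|<q$. By the Neumann series, $I-A_jT^{-1}B_{j-1}$ has an inverse of norm less than $1/(1-q)=1/p$. This replaces Lemma 3.1. Equations (3.3), (3.5) and (3.6) are unchanged, and (3.4) becomes

$$D_j^{(i)}-D_j=A_j\big(D_{j-1}^{(i')}\big)^{-1}\big(D_{j-1}^{(i')}-D_{j-1}\big)D_{j-1}^{-1}B_{j-1}.$$

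Taking norms gives (3.1) in each step, with multipliers less than $q/p$, at most $\|A_j\|\|\hat D_{j-1}^{-1}\|$, and at most $\|B_j\|\|\hat D_j^{-1}\|$ respectively. Lemma 3.2 now applies as before. ∎

The starting condition $\|I-D_j^{(0)}\|<q$ of HST implies ours, again by the Neumann series.

## 5. Comparison of Proofs.

HST treat the nonlinear and linear steps by separate arguments. For Step 1 they prove two-sided bounds on the exact pivots and on the iterates of a second, unaccelerated algorithm (Lemmas 3.1 and 3.2). They show that this second algorithm contracts (Theorem 3.1), identify the accelerated iterates with an interleaving of its iterates (3.9), and transfer the estimate (3.10). For Steps 2 and 3 they recast the algorithm in matrix form, derive a four-term perturbation identity for the squared iteration (3.13), and specialize it twice.

Here the second algorithm, the interleaving identity, the matrix reformulation and the perturbation identity are all unnecessary, as are the upper bounds on the pivots. One substitution, (3.2), serves for all three steps. It also supplies the first-sweep bounds and finite termination, which HST state without detailed proof.

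We have retained from HST the threshold $p$ and the identity (3.4), which they use for the unaccelerated iteration. Their Section Two also explains informally why an odd-even sweep should be worth two ordinary ones. Our contribution is to put all three errors in the form (3.1), where that observation proves the whole theorem directly.

The numbering and the comparison above refer to the 1974 report. We know of no shorter proof, but we have not examined the full text of the 1976 journal version or of the related thesis of Heller [1977].
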